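# The Optimal Privacy Cost of Releasing an Autoregressive Sequence in Real Time

Claude

*Autonomous unpublished manuscript*

Many statistics are published as they are produced, and one individual may affect every published value. Temporal correlation is known to help in this setting: Zhang, Khalili and Liu showed that, for a Gaussian AR(1) process, feeding a prediction back into the release is more accurate than adding independent noise. We determine how much it can help. Up to an absolute constant factor, we find the smallest $\epsilon$ at which such a process can be released with a given mean squared error under user-level $(\epsilon,\delta)$-differential privacy. The result holds for every horizon, correlation, sensitivity and error level, and for all $\delta$ from zero up to a polynomial threshold. The answer is the minimum of three explicit terms, each attained in real time. The matching lower bound applies to all mechanisms, including offline ones. Linear Gaussian mechanisms, among them the method of Zhang et al. and Kalman filtering of noisy inputs, attain only the first term and can lose an unbounded factor.

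CCS Concepts: • **Security and privacy → Privacy protections**.

Additional Key Words and Phrases: differential privacy, sequential data, lower bounds

## 1 INTRODUCTION

Road operators, bike-sharing services and connected vehicles publish data streams while the streams are still being generated. The same person may contribute to every entry, so a guarantee of differential privacy [Dwork et al. 2006] has to cover the whole stream. Independent noise at each step gives such a guarantee, but it ignores the fact that much of each new value can be predicted.

Several mechanisms use this predictability. [Rastogi and Nath 2010] perturbs a few Fourier coefficients of the complete sequence. [Fan and Xiong 2014] combines sampling, Laplace noise and filtering. [Le Ny and Pappas 2014] combines Gaussian noise with Kalman filtering, and [Yazdani and Hale 2019] bounds the resulting error. [Bao et al. 2021] designs correlated Gaussian noise for streams whose consecutive values are publicly known to be close. Our starting point is [Zhang et al. 2021], which releases a noisy convex combination of the true value and a prediction. Its main theorem (Theorem 6.2 there) says that, for a Gaussian AR(1) process with known parameters, suitable weights give a smaller error than independent noise. These works analyze particular mechanisms or optimize within a restricted family. To our knowledge, the best tradeoff over all mechanisms was not known.

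In this paper we find that tradeoff, up to an absolute constant, in the same model. The least privacy loss compatible with a given error is of order

$$\min\Big\{a^2m+a\sqrt{m\log(1/\delta)},\quad a\big(\sqrt m+m/\lambda\big),\quad \sqrt m+m+\Lambda\Big\}.$$

Here $a$ is the ratio of the sensitivity to the root mean squared error, $m$ is an effective number of values to be learned, and $\lambda,\Lambda$ are logarithmic quantities defined in Section 2.3. The first term is the cost of the best linear Gaussian mechanism. The other two are attained with $\delta=0$, using a noisy threshold test and a clipped prediction error. Each can be smaller than the cost of all linear Gaussian and linear Laplace mechanisms by an unbounded factor.

The main step in the lower bound is an exact decomposition of a Gaussian vector into bounded, conditionally independent contributions, obtained by stopping Brownian motion. It lets one tracing argument handle both small and large $\epsilon$, even when the mechanism explains only a vanishing fraction of the variance.

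**Other related works:** Our mechanisms are built from known parts. Prediction from released values is the idea of [Zhang et al. 2021], and transmitting a clipped prediction error is classical in predictive coding. The threshold test is the sparse vector technique [Dwork et al. 2009], and related tests are applied to streams in [Kellaris et al. 2014]. We also use randomized response [Warner 1965] and a two-scale noise that plays the role of the staircase noise of [Geng and Viswanath 2016].

Our lower bound builds on tracing arguments [Bun et al. 2014; Dwork et al. 2015] and volume arguments [Hardt and Talwar 2010]. The use of group privacy to obtain the dependence on $\delta$ is due to [Steinke and Ullman 2015]. For independent data and small $\epsilon$, our rates parallel those for one-way marginals in that paper and for selection in [Steinke and Ullman 2017].

[Alghamdi et al. 2022] optimizes a mechanism under many independent compositions. [Wei et al. 2026] shows that Gaussian noise is asymptotically best among additive noises in high dimension. Neither uses a temporal model. Recent work on private time series treats other targets, such as the spectral density [Issartel and Roueff 2026] and running means [Kalinin et al. 2026].

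Section 2 sets up the problem and Section 3 describes the limits of linear mechanisms. Section 4 presents our mechanisms, which Sections 5 and 6 analyze; the main result is Theorem 6.2. Section 7 discusses it and Section 8 concludes. The appendix contains all proofs.

## 2 PRELIMINARIES

We write $u\lesssim v$ if $u\le Cv$ for an absolute constant $C$, and $u\asymp v$ if also $v\lesssim u$. Logarithms are natural, $u_+=\max\{u,0\}$, and $\log_+u=(\log u)_+$. For a scalar random variable, $\|\cdot\|_p$ is the $L^p$ norm. $\mathrm{Lap}(b)$ has density $e^{-|y|/b}/(2b)$, and $\mathrm{clip}_C$ is the projection onto $[-C,C]$.

### 2.1 First-order autoregressive process

The query answers $Z_{1:T}$ form a stationary Gaussian AR(1) process with known parameters. After subtracting the mean,

$$Z_t=\rho Z_{t-1}+U_t,\qquad U_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_u^2),\qquad |\rho|<1.$$

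Thus $\mathrm{Cov}(Z_s,Z_t)=\sigma_z^2\rho^{|s-t|}$, where $\sigma_z^2=\sigma_u^2/(1-\rho^2)$.

### 2.2 Differential privacy

One individual can change each answer by at most $\Delta>0$.

**Definition 2.1.** A mechanism $M$ is $(\epsilon,\delta)$-*private at radius* $b$ if

$$\Pr(M(z)\in\mathcal S)\le e^\epsilon\Pr(M(z')\in\mathcal S)+\delta$$

for all events $\mathcal S$ and all $z,z'$ with $\|z-z'\|_\infty\le b$. When no radius is given, it is $\Delta$. The mechanism is *real-time* if its output $x_t$ depends only on $z_{1:t}$ and internal randomness.

This is the neighbor relation used in the privacy proof of [Zhang et al. 2021]. Besides post-processing and basic adaptive composition, we need three standard facts.

- **Group privacy.** $(\epsilon,\delta)$-privacy at radius $b$ implies $(d\epsilon,de^{d\epsilon}\delta)$-privacy at radius $db$ for each integer $d\ge1$.
- **Gaussian noise** [Bun and Steinke 2016; Balle and Wang 2018]. Adding $\mathcal N(0,I)$ to a statistic of $\ell_2$ sensitivity at most $\mu$ is $(\mu^2/2+\mu\sqrt{2\log(1/\delta)},\delta)$-private. If two neighbors give statistics at distance exactly $\mu$, then $(\epsilon,\delta)$-privacy requires $\delta\ge\mathbb E(1-e^{\epsilon-\mu^2/2-\mu\xi})_+$, where $\xi\sim\mathcal N(0,1)$.
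- **AboveThreshold** [Dwork and Roth 2014, Theorem 3.23]. Add $\mathrm{Lap}(1/(2\theta))$ to a threshold, and add independent $\mathrm{Lap}(1/\theta)$ noise to each of a list of queries of sensitivity $S$. Reporting which noisy query first reaches the noisy threshold, if any does, is $(4S\theta,0)$-private.

### 2.3 Privacy cost

The mean squared error (MSE) of a release $X_{1:T}$ is $\frac1T\mathbb E\|X_{1:T}-Z_{1:T}\|^2$, averaged over the process and the mechanism. Releasing zeros gives MSE $\sigma_z^2$, so we fix a target $0<D<\sigma_z^2$.

**Definition 2.2.** The *privacy cost* $\epsilon^*$ is the infimum of those $\epsilon\ge 0$ for which some real-time $(\epsilon,\delta)$-private mechanism has MSE at most $D$. The infimum over all mechanisms, real-time or not, is $\epsilon^*_{\rm off}$.

Our results are stated in terms of

$$a=\frac{\Delta}{\sqrt D},\qquad g=1-\frac D{\sigma_z^2},\qquad n=1+(T-1)\min\Big\{1,\frac{\sigma_u^2}D\Big\},\qquad m=gn,$$

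$$\lambda=\sqrt{\log(e/g)},\qquad \Lambda=\log_+\frac{\min\{\Delta^2,\sigma_z^2\}}D+(T-1)\log_+\frac{\min\{\Delta^2,\sigma_u^2\}}D.$$

Roughly, $n$ counts how often the process moves by $\sqrt D$, and $g$ is the fraction of the variance that must be explained. Define

$$E_G=a^2m+a\sqrt{m\log(1/\delta)},\qquad E_S=a\big(\sqrt m+m/\lambda\big),\qquad E_C=\sqrt m+m+\Lambda,$$

with $E_G=\infty$ when $\delta=0$. The lower bounds assume that, for a small absolute constant $c_0>0$,

$$0\le\delta\le c_0\kappa^5,\qquad\text{where }\kappa=g\min\{1,a\sqrt n\}.\tag{1}$$

Section 7 explains why a condition of this kind is necessary.

## 3 BASELINE APPROACHES

Adding independent $\mathcal N(0,D)$ noise costs $O(a^2T+a\sqrt{T\log(1/\delta)})$, which is $E_G$ with $T$ in place of $m$. Many refinements of this baseline fall into one of two classes.

A *linear Gaussian* mechanism computes $Hz+N$, where $H$ is a fixed matrix and $N$ is an independent Gaussian vector with any covariance. A *linear Laplace* mechanism does the same with i.i.d. Laplace noise. In both cases $Hz+N$ must be private, and arbitrary post-processing may follow.

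The first class contains Kalman filtering of Gaussian-perturbed inputs. It also contains the Gaussian algorithm of [Zhang et al. 2021] for any fixed weights $w_t$, with known or learned parameters. Indeed, that algorithm has the form $x_t=F_t(x_{1:t-1})+w_tz_t+N_t$, so its output is an invertible function of $(w_tz_t+N_t)_{t\le T}$. The second class contains Fourier perturbation, and filtering of Laplace-perturbed samples taken on a fixed schedule.

**Proposition 3.1.** *Under (1), every $(\epsilon,\delta)$-private linear Gaussian mechanism with MSE at most $D$ has $\epsilon\gtrsim E_G$. Every $(\epsilon,0)$-private linear Laplace mechanism with MSE at most $D$ has $\epsilon\gtrsim am$.*

## 4 THE PROPOSED APPROACH

The mechanism has variants G, S and C, one for each of $E_G$, $E_S$ and $E_C$. Put $c_*=1/250$ and $g_0=c_*^4/(576e)$, and let $A\ge1$ be a large absolute constant. We run Algorithm 1 if $g\ge g_0$ and Algorithm 2 otherwise. All noise variables and random signs are independent.

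### 4.1 Tracking the sequence

When a fixed fraction of the variance must be explained, we follow the process throughout the horizon.

**Algorithm 1.** Let $L=\lceil D/(2\sigma_u^2)\rceil$, $k=\lceil T/L\rceil$, and $t_i=1+(i-1)L$ for $i\le k$. Set $x_0=0$. At time $t$, form $\hat z_t=\rho x_{t-1}$ and release

$$x_t=\begin{cases}\hat z_t+\mathrm{clip}_{C_i}(z_t-\hat z_t)+N_i&\text{if }t=t_i,\\ \hat z_t&\text{otherwise.}\end{cases}$$

- **G:** $C_i=\infty$ and $N_i\sim\mathcal N(0,D/2)$.
- **S:** $C_i=\infty$ and $N_i\sim\mathrm{Lap}(\sqrt D/2)$.
- **C:** If $a\le1$, use variant S. Otherwise set $C_1=A\sigma_z^2/\sqrt D$ and $C_i=A(D+\sigma_u^2)/\sqrt D$ for $i\ge2$. Let $S_i=\min\{\Delta,2C_i\}$ and $\nu=\sqrt D/A$. Draw $N_i$ from $\mathrm{Lap}(S_i)$ with probability $(\nu/S_i)^8$, and from $\mathrm{Lap}(\nu)$ otherwise.

The update of [Zhang et al. 2021] multiplies $z_t-\hat z_t$ by a weight, which shrinks the signal and the sensitivity equally. Clipping can lower the sensitivity while leaving a typical prediction error unchanged.

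### 4.2 Releasing a small part of the sequence

When $g$ is small, partial information about the innovations is enough.

**Algorithm 2.** Let $L=\min\{T,\lceil\sigma_z^2/\sigma_u^2\rceil\}$, $k=\lfloor T/L\rfloor$, $t_i=1+(i-1)L$ for $i\le k$, and $\bar m=24gk$. At time $t_i$, draw a uniform sign $s_i$ and compute

$$\eta_1=s_1\frac{z_1}{\sigma_z},\qquad \eta_i=s_i\frac{z_{t_i}-\rho^Lz_{t_{i-1}}}{\sigma_z\sqrt{1-\rho^{2L}}}\quad(i\ge2).$$

Obtain $Y_i$ as follows.

- **G:** Let $\beta=k^2/\bar m$ and $Y_i=\eta_i+\mathcal N(0,k/(2\bar m))$.
- **S:** Let $\beta=\lceil\bar m/(c_*\lambda)^2\rceil$ and $\theta=\sqrt{\bar m/\beta}/c_*$. Form $\beta$ epochs of $\lfloor k/\beta\rfloor$ consecutive indices. In each epoch, run AboveThreshold on the $\eta_i$ with threshold $\theta$ and noise parameter $\theta$. Set $Y_i=1$ at the reported indices and $Y_i=0$ elsewhere.
- **C:** Let $\beta=\lceil8\bar m\rceil$ and $p=\sqrt{2\bar m/\beta}\le1/2$. For $i\le\beta$, set $Y_i=\mathrm{sgn}\,\eta_i$ with probability $(1+p)/2$ and $Y_i=-\mathrm{sgn}\,\eta_i$ otherwise. For $i>\beta$, set $Y_i=0$.

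Release

$$x_t=\tfrac12\sigma_z\sqrt{\bar m/\beta}\;\rho^{t-t_i}s_iY_i\qquad(t_i\le t<t_i+L),$$

and release $x_t=0$ for $t>kL$.

Since $g<g_0$, we have $\bar m\le c_*^2k$, so $\beta\le k$ in variants S and C. Variant S waits for an unusually large innovation. Locating one of size about $\theta$ costs $O(a\theta)$ in privacy and explains variance of order $\theta^2$. This is the source of the factor $1/\lambda$ in $E_S$.

## 5 PRIVACY ANALYSIS

**Theorem 5.1.** *Variant G is $(O(E_G),\delta)$-private for every $\delta\in(0,1)$. Variant S is $(O(E_S),0)$-private, and variant C is $(O(E_C),0)$-private. The implied constants are absolute.*

These guarantees hold for all input sequences, whether or not they follow the AR(1) model.

## 6 ACCURACY ANALYSIS

**Theorem 6.1.** *If $A$ is a sufficiently large absolute constant, then each variant has MSE at most $D$.*

Our main result says that no mechanism improves on the best of the three variants by more than a constant factor.

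**Theorem 6.2.** *For every $T\ge1$, $|\rho|<1$, $\sigma_z>0$, $\Delta>0$ and $0<D<\sigma_z^2$, and every $\delta$ satisfying (1),*

$$\epsilon^*\;\asymp\;\epsilon^*_{\rm off}\;\asymp\;\min\{E_G,E_S,E_C\}.$$

Variant G has the output law of a linear Gaussian mechanism. By Proposition 3.1, the best cost in that class is therefore of order $E_G$. The class is optimal up to constants exactly when $E_G\lesssim\min\{E_S,E_C\}$.

The table gives three regimes with an unbounded gap. Condition (1) is assumed, and the last column refers to $\delta=0$.

| Regime | $\epsilon^*$ | Linear Gaussian | Linear Laplace |
|---|---|---|---|
| $\Delta=\sigma_z$, $D=\sigma_u^2$, $\rho^2\ge\frac12$, $T\ge\log\frac1{1-\rho^2}$ | $\asymp T$ | $\gtrsim T/(1-\rho^2)$ | $\gtrsim T/\sqrt{1-\rho^2}$ |
| $D\to0$, all else fixed | $\asymp T\log(1/D)$ | $\gtrsim T\Delta^2/D$ | $\gtrsim T\Delta/\sqrt D$ |
| $\rho=\frac12$, $g=\frac{\log T}T$, $\Delta^2=\frac{\sigma_z^2}{\log T}$, $\delta\le T^{-6}$, $T\to\infty$ | $\asymp1$ | $\gtrsim\sqrt{\log T}$ | $\gtrsim\sqrt{\log T}$ |

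The first row models a slowly varying signal that belongs to one individual, such as the speed of a vehicle. The last row shows that the gap can occur at a constant privacy budget.

## 7 DISCUSSION

**The price of real-time release.** Since $\epsilon^*\asymp\epsilon^*_{\rm off}$, waiting for the whole sequence saves at most a constant factor in $\epsilon$.

**Infinite horizons.** [Zhang et al. 2021] notes that decaying weights keep $\epsilon$ bounded as $T\to\infty$. Theorem 6.2 limits the accuracy of any scheme with this property. Fix the process, $\Delta$, $\epsilon$ and $\delta$. For fixed $g>(\delta/c_0)^{1/5}$, condition (1) eventually holds and all three costs tend to infinity. The long-run fraction of variance explained is therefore at most $(\delta/c_0)^{1/5}$, and it is zero when $\delta=0$.

**The condition on $\delta$.** If $\delta\ge g$, releasing the true sequence with probability $g$, and zeros otherwise, gives $\epsilon^*=0$. If $\delta\ge a\sqrt n$, variant G of Algorithm 1 also gives $\epsilon^*=0$, because neighboring outputs are within total variation distance $2a\sqrt n/\sqrt{2\pi}$. So $\delta$ must be small relative to both $g$ and $a\sqrt n$. We do not claim that the exponent in (1) is optimal.

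**Scope.** The constants are large and have not been optimized, and we make no claim about empirical performance. The horizon and process parameters are assumed known, as in the accuracy analysis of [Zhang et al. 2021]. The lower bound concerns Definition 2.1, so a particular query with a smaller neighbor relation may cost less.

## 8 CONCLUSION

We determined the privacy cost of releasing a Gaussian AR(1) sequence up to an absolute constant, and showed that real-time mechanisms attain it. The result identifies when linear Gaussian mechanisms suffice and how much they lose otherwise. Attaining the same cost without knowing the process parameters remains open.

## APPENDIX

## A PROOFS

### A.1 Proof of Theorem 5.1

**Algorithm 1.** We have $k\le1+(T-1)/L\le2n$. Since $g\ge g_0$, also $m\asymp n$ and $\lambda\asymp1$.

Variants G and S post-process $(z_{t_i}+N_i)_{i\le k}$. For G, the normalized sensitivity satisfies $\mu^2=2ka^2\le4a^2n$, which gives cost $O(E_G)$. For S, the cost is $2ka\le4an\lesssim E_S$. When $a\le1$, this is also $O(E_C)$.

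Consider C with $a>1$. Given the earlier outputs, the clipped term at $t_i$ has sensitivity at most $S_i$, and $S_i\ge\nu$. Let $f$ be the density of $N_i$ and $f_0$ the density of $\mathrm{Lap}(S_i)$. Then

$$(\nu/S_i)^8f_0\le f\le(S_i/\nu)f_0.$$

A shift of at most $S_i$ changes $f_0$ by a factor of at most $e$. Step $i$ therefore costs at most $1+9\log(S_i/\nu)$. Using $a\le a^2$,

$$\frac{S_1}\nu\le2A^2\,\frac{\min\{\Delta^2,\sigma_z^2\}}D,\qquad \frac{S_i}\nu\le4A^2\max\Big\{1,\frac{\min\{\Delta^2,\sigma_u^2\}}D\Big\}\quad(i\ge2).$$

The total cost is at most $k(1+9\log(4A^2))+9\Lambda\lesssim E_C$.

**Algorithm 2.** Here $k\le\max\{1,T\sigma_u^2/\sigma_z^2\}\le n$, so $\bar m\le24m$. If $k\ge2$, then $L\ge1/(1-\rho^2)$ and $\rho^{2L}\le1/e$. The denominators in the definition of $\eta_i$ are thus at least $\sigma_z/2$. For fixed signs, each $\eta_i$ has sensitivity at most $4\Delta/\sigma_z\le4a$.

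- For G, $\mu^2\le32a^2\bar m$, which gives cost $O(E_G)$.
- For S, each epoch costs at most $16a\theta$. The total is at most $16a\sqrt{\bar m\beta}/c_*\lesssim a(\sqrt m+m/\lambda)$.
- For C, the cost is at most $\beta\log\frac{1+p}{1-p}\le3\beta p=3\sqrt{2\bar m\beta}\lesssim\sqrt m+m$. ∎

### A.2 Proof of Theorem 6.1

**Algorithm 1.** Future innovations are independent of the current error. Hence the squared error between samples exceeds that at the last sample by at most $(L-1)\sigma_u^2\le D/2$ in expectation. It suffices to prove $\mathbb E(X_{t_i}-Z_{t_i})^2\le D/2$. This is immediate for G and S.

For C with $a>1$, define the overflow $O_i=(|Z_{t_i}-\hat z_{t_i}|-C_i)_+$. Then $|X_{t_i}-Z_{t_i}|\le O_i+|N_i|$. We have $\|N_i\|_8\lesssim\nu$ and $\mathbb EO_1^2\le\mathbb EZ_1^4/C_1^2=3D/A^2$.

For $i\ge2$, put $R_i=|N_{i-1}|+|Z_{t_i}-\rho^LZ_{t_{i-1}}|$. These variables are independent. With $v=D+\sigma_u^2\ge L\sigma_u^2$, they satisfy $\|R_i\|_8\lesssim\sqrt v$, with a constant that does not depend on $A$. Since $C_2\ge A\sqrt v$, we have $\mathbb ER_i\le C_2/2$ for large $A$.

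The overflows satisfy the queueing recursion $O_i\le(O_{i-1}+R_i-C_2)_+$. Unrolling it gives

$$O_i\le O_1+\max_{1\le l<i}\,(\Sigma_l-lC_2/2)_+,\qquad \Sigma_l=\sum_{j=i-l+1}^i(R_j-\mathbb ER_j).$$

The Marcinkiewicz–Zygmund inequality gives $\mathbb E\Sigma_l^8\lesssim l^4v^4$. Since $(x-y)_+^2\le x^8/y^6$ for $y>0$,

$$\mathbb E\max_l(\Sigma_l-lC_2/2)_+^2\lesssim\sum_{l\ge1}\frac{l^4v^4}{l^6C_2^6}\lesssim\frac{D^3}{A^6v^2}\le\frac D{A^6}.$$

The error at each sample is therefore $O(D/A^2)$, which is at most $D/2$ for large $A$.

**Algorithm 2.** The $\eta_i$ are i.i.d. standard normal. We first show that, in every variant,

$$\mathbb EY_i\eta_i\ge0,\qquad \sum_i\mathbb EY_i\eta_i\ge\sqrt{\bar m\beta},\qquad \sum_i\mathbb EY_i^2\le\beta.\tag{2}$$

For G, the two sums are $k=\sqrt{\bar m\beta}$ and $k+k^2/(2\bar m)\le\beta$. For C, they are $\beta p\sqrt{2/\pi}\ge\sqrt{\bar m\beta}$ and $\beta$. In both variants, each $\mathbb EY_i\eta_i$ is nonnegative.

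For S, each epoch reports at most one index, which gives the last inequality. The epoch length $l=\lfloor k/\beta\rfloor$ is at least $e^{\theta^2/2}/2$. This is clear if $\theta\le1$. If $\theta>1$, it follows from $\theta\le\lambda$ and

$$\frac k\beta=\frac{c_*^2\theta^2}{24g}\ge\sqrt{e/g}=e^{\lambda^2/2}.$$

Condition on the noisy threshold $y$ of an epoch. Let $N\sim\mathrm{Lap}(1/\theta)$, let $f$ be the density of $\eta_1+N$, and let $q=\Pr(\eta_1+N\ge y)$. Integrating first over $\eta_1$ gives $\mathbb E[\eta_1\mathbf 1\{\eta_1+N\ge y\}]=f(y)$. The $j$th index of the epoch thus contributes $(1-q)^{j-1}f(y)\ge0$, and the whole epoch contributes

$$\frac{f(y)}q\big(1-(1-q)^l\big).$$

With probability $(1-e^{-2})/2$ we have $\theta\le y\le\theta+1/\theta$. For such $y$, put $w=e^{\theta^2/2-\theta y}\ge e^{-\theta^2/2-1}$. Then

$$\mathbb Ee^{\theta(\eta_1-y)}=w,\qquad \mathbb E\big[e^{\theta(\eta_1-y)}\mathbf 1\{\eta_1\le y\}\big]\ge w/2.$$

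These give $f(y)\ge\theta w/4$ and $w/4\le q\le w$, so $ql\ge1/(8e)$. Each epoch therefore contributes at least

$$\tfrac12(1-e^{-2})\cdot\tfrac\theta4\cdot\big(1-e^{-1/(8e)}\big)\ge c_*\theta.$$

As $\beta c_*\theta=\sqrt{\bar m\beta}$, this proves (2).

For $i\ge2$, the sign $s_i$ is independent of $(Y_i,Z_{t_{i-1}})$, by the symmetry of the $i$th innovation. The denominators defining $\eta_i$ are at least $\sigma_z/2$. Hence $\mathbb E[s_iY_iZ_{t_i}]\ge\frac12\sigma_z\mathbb EY_i\eta_i$ for all $i$.

Put $\omega=\frac12\sigma_z\sqrt{\bar m/\beta}$ and $K=\sum_{j=0}^{L-1}\rho^{2j}$. Since $L(1-\rho^2)\le2$,

$$K\ge\frac{1-e^{-L(1-\rho^2)}}{1-\rho^2}\ge\frac L3.$$

Using (2) and $T\le2kL$, we obtain

$$T\sigma_z^2-\mathbb E\|X-Z\|^2\ge K\big(\omega\sigma_z\sqrt{\bar m\beta}-\omega^2\beta\big)=\frac{K\sigma_z^2\bar m}4\ge2gkL\sigma_z^2\ge gT\sigma_z^2.$$

The MSE is thus at most $(1-g)\sigma_z^2=D$. ∎

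### A.3 Lemmas for the lower bound

For a mechanism $M'$ on $\mathbb R^k$, let $\xi\sim\mathcal N(0,I_k)$ and $\hat\xi=\mathbb E[\xi\mid M'(\xi)]$. We fix a version of $\hat\xi$ as a function of the output, so that it is a post-processing of $M'$ on every input. The *gain* of $M'$ is

$$G=\mathbb E\|\hat\xi\|^2=\mathbb E\langle\hat\xi,\xi\rangle=k-\mathbb E\|\hat\xi-\xi\|^2.$$

The first lemma removes the temporal correlation.

**Lemma A.1.** *Let $M$ be $(\epsilon,\delta)$-private, and suppose some post-processing of its output has MSE at most $D$.*

*(i) Let $L\ge1$ be an integer and $0<\tau^2\le\tau_L^2:=\sigma_z^2\frac{1-\rho^{2L}}{1+\rho^{2L}}$. For some $k\ge\max\{1,T/(4L)\}$, there is a mechanism on $\mathbb R^k$ that is $(\epsilon,\delta)$-private at radius $\Delta/\tau$ and has $\mathbb E\|\hat\xi-\xi\|^2\le kD/\tau^2$.*

*(ii) For some $k\ge n/21$, there is a mechanism on $\mathbb R^k$ that is $(\epsilon,\delta)$-private at radius $a/5$ and has gain at least $gk/4$.*

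*Both mechanisms have the form $M'(\xi)=(M(B\xi+Z'),Z')$, where $B$ is a fixed matrix and $Z'$ is independent of $\xi$.*

*Proof.* Extend $Z$ to a stationary process on $\mathbb Z$. Some nonempty residue class modulo $2L$ in $\{1,\dots,T\}$ has average error at most $D$. Call its elements $t_1<\dots<t_k$. Then $k\ge\max\{1,\lfloor T/(2L)\rfloor\}\ge\max\{1,T/(4L)\}$.

(i) Define

$$\zeta_i=Z_{t_i}-\frac{\rho^L}{1+\rho^{2L}}(Z_{t_i-L}+Z_{t_i+L}).$$

Direct computation gives $\mathrm{Cov}(Z_t,\zeta_i)=\tau_L^2\phi_i(t)$, where, with $d=|t-t_i|$,

$$\phi_i(t)=\rho^d\,\frac{1-\rho^{2(L-d)}}{1-\rho^{2L}}\quad\text{if }d<L,\qquad \phi_i(t)=0\quad\text{if }d\ge L.$$

So the $\zeta_i$ are independent $\mathcal N(0,\tau_L^2)$ variables, and they are independent of $Z-\sum_i\zeta_i\phi_i$.

Split each $\zeta_i$ into $\tau\xi_i$ and an independent Gaussian remainder. This gives $Z=\tau\sum_i\xi_i\phi_i+Z'$, with $Z'$ independent of $\xi$. The $\phi_i$ have disjoint supports and $|\phi_i|\le1$, so $M'$ is private at radius $\Delta/\tau$. Since $\phi_i(t_i)=1$, the estimates $(X_{t_i}-Z'_{t_i})/\tau$ of $\xi_i$ have total error at most $kD/\tau^2$.

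(ii) Take $L=\lceil4D/\sigma_u^2\rceil\le5\max\{1,D/\sigma_u^2\}$. Then $k\ge n/21$ and $r:=\rho^{2L}\le e^{-4D/\sigma_z^2}$.

If $g\ge1/2$, then $\tau_L^2\ge\sigma_z^2\tanh(2D/\sigma_z^2)\ge3D/2$. Part (i) with $\tau^2=3D/2$ gives gain at least $k/3$ at radius $a\sqrt{2/3}$.

If $g<1/2$, then $r<1/4$. Take

$$\xi_1=\frac{Z_{t_1}}{\sigma_z},\qquad \xi_i=\frac{Z_{t_i}-rZ_{t_{i-1}}}{\sigma_z\sqrt{1-r^2}},\qquad B_{ti}=\mathrm{Cov}(Z_t,\xi_i),\qquad Z'=Z-B\xi.$$

Always $|B_{ti}|\le\sigma_z$. Moreover $|B_{ti}|\le\sigma_z|\rho|^{t-t_i}$ for $t\ge t_i$, and $B_{ti}=0$ for $i\ge2$ and $t\le t_{i-1}$. The absolute row sums of $B$ are thus at most $3\sigma_z$. Hence $M'$ is private at radius $\Delta/(3\sigma_z)\ge a/5$.

Let $B_0$ consist of rows $t_1,\dots,t_k$ of $B$, so that $(Z_{t_i})_i=B_0\xi$. Its absolute row and column sums are at most $2\sigma_z$, and hence so is its operator norm. Therefore

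$$4\sigma_z^2G\ge\mathbb E\|B_0\hat\xi\|^2\ge k(\sigma_z^2-D)=gk\sigma_z^2.\qquad∎$$

The next lemma is the main step.

**Lemma A.2.** *There is an absolute constant $c_1\in(0,1]$ with the following property. Suppose a mechanism on $\mathbb R^k$ is $(\epsilon,\delta)$-private at radius $b$, has gain $G\ge gk/4$, and satisfies $\delta\le c_1(g\min\{1,b\sqrt k\})^3$. Then*

$$G\lesssim\big(1+\lambda/b+1/b^2\big)\,\epsilon,\tag{3}$$

$$G\lesssim\min\{\epsilon,\epsilon^2\}+\epsilon^2/b^2.\tag{4}$$

*Proof.* Put

$$f_i=\mathbb E[\hat\xi_i^2\mid\xi_i],\qquad \vartheta=\Big(\log\frac{e\sum_i\|f_i\|_2}{G}\Big)^{1/2}.$$

By Jensen's inequality, $\|\hat\xi_i\|_p\le\|\xi_i\|_p$ for $p\ge1$, and $\mathbb E\hat\xi_i^2\le\|f_i\|_2\le\sqrt3$. So $1\le\vartheta\lesssim\lambda$. Note also that $g\lambda\le1$.

*Step 1: splitting $\xi$ into bounded contributions.* Set

$$h=\min\{b/2,1/\vartheta\},\quad l_*=\lceil20/h^2\rceil,\quad j=\min\{\lfloor b/(2h)\rfloor,l_*\},\quad J=\lceil l_*/j\rceil.$$

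Then

$$jh\le b/2,\qquad 20\le jJh^2\le42,\qquad J\le1+\frac{84}{bh}\lesssim1+\frac\vartheta b+\frac1{b^2}.\tag{5}$$

We use the Skorokhod embedding of a simple random walk. Let $W$ be a standard Brownian motion and $\tau_0=0$. Let $\tau_l$ be the first time after $\tau_{l-1}$ at which $W$ is at distance $h$ from $W_{\tau_{l-1}}$. Put $d_l=W_{\tau_l\wedge1}-W_{\tau_{l-1}\wedge1}$, so that $|d_l|\le h$.

The path segments between successive $\tau_l$ are independent and symmetric. Multiplying them by independent uniform signs $s_l$ gives another Brownian motion with the same $\tau_l$. Hence $\sum_ls_ld_l$ is exactly standard normal. We generate each $\xi_i$ from an independent copy of this construction.

For $r\ge0$, call the terms with $rjJ<l\le(r+1)jJ$ *round $r$*. In coordinate $i$ they all vanish outside the event $A_{r,i}=\{\tau_{rjJ}<1\}$. Since $\mathbb Ee^{-\tau_1/(2h^2)}=1/\cosh1\le e^{-0.4}$, Markov's inequality gives, for $r\ge1$,

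$$\Pr(A_{r,i})\le e^{1/(2h^2)-0.4rjJ}\le e^{-4r\vartheta^2}.\tag{6}$$

The last bound holds trivially for $r=0$.

Divide each round into $J$ groups of $j$ terms. Label the groups $1,\dots,J$ by a uniform permutation, chosen independently for every round and coordinate. Let $V^{r,u}_i$ be the sum of group $u$ of round $r$ in coordinate $i$. Then

$$\xi=\sum_{r\ge0}\sum_{u=1}^JV^{r,u},\qquad \|V^{r,u}\|_\infty\le b/2.$$

*Step 2: the effect of one contribution.* Fix $r,u$, and write $V=V^{r,u}$ and $S=\langle\hat\xi,V\rangle$. Let $\Omega$ consist of the Brownian paths, the permutations and all signs not used in $V$. Then $\xi-V$ is determined by $\Omega$. Given $\Omega$, the signs in $V$ are independent and uniform. Define $v\ge0$ by

$$v^2=jh^2\sum_i\hat\xi_i^2\,\mathbf 1_{A_{r,i}}.$$

Let $P$ be the law of $(\Omega,V,\hat\xi)$. Let $Q$ be its law when the mechanism is instead run on $\xi-V+V'$, where $V'$ is a conditionally independent copy of $V$ given $\Omega$. Under $Q$, the vectors $\hat\xi$ and $V$ are independent given $\Omega$. Hoeffding's inequality therefore gives $Q(|S|>tv)\le2e^{-t^2/2}$.

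Since $\|V-V'\|_\infty\le b$, privacy lets us write $P=P_1+P_2$ with nonnegative measures, where $P_1\le e^\epsilon Q$ and $P_2$ has mass at most $\delta$. We have $S=0$ whenever $v=0$, and we read $S/v$ as zero there. Then

$$\int(S/v)^2\,dP_1\le\int_0^\infty\min\{1,2e^{\epsilon-t/2}\}\,dt\le4(1+\epsilon).$$

Applying Cauchy–Schwarz to each part gives

$$\mathbb E|S|\le2\sqrt{1+\epsilon}\,\|v\|_2+\sqrt\delta\,\|S\|_2.$$

Next compare the inputs $\xi$ and $\xi-2V$. As $V$ is symmetric given $\Omega$, privacy gives $\Pr(S>t)\le e^\epsilon\Pr(S<-t)+\delta$. Hence

$$\Pr(S>t)-\Pr(S<-t)\le(1-e^{-\epsilon})\Pr(S>t)+\min\{\delta,\Pr(S>t)\}.$$

Integrate over $t>0$, using $\Pr(S>t)\le\|S\|_2^2/t^2$ in the last term. This yields

$$\mathbb ES\le(1-e^{-\epsilon})\,\mathbb E|S|+2\sqrt\delta\,\|S\|_2\lesssim\min\{\epsilon,\sqrt\epsilon\}\,\|v\|_2+\sqrt\delta\,\|S\|_2.\tag{7}$$

*Step 3: summing the contributions.* Given $\xi_i$, the event $A_{r,i}$ is independent of $\hat\xi$. For $r\ge1$, Cauchy–Schwarz and (6) give

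$$\sum_i\mathbb E[\hat\xi_i^2\mathbf 1_{A_{r,i}}]=\sum_i\mathbb E[f_i\mathbf 1_{A_{r,i}}]\le Ge^{\vartheta^2}e^{-2r\vartheta^2}\le Ge^{-r}.$$

For $r=0$ the sum equals $G$. By (5), $\|v\|_2\lesssim e^{-r/2}\sqrt{G/J}$ for all $r$.

To bound $\|S\|_2$, note that the random labels imply $\mathbb E[V_i\mid\xi]=\frac1J\mathbb E[\sum_{u'}V_i^{r,u'}\mid\xi]$. Khintchine's inequality, with (5) and (6), then gives

$$\|\mathbb E[V_i\mid\xi]\|_4\lesssim e^{-r}/J,\qquad \|V_i\|_4\lesssim e^{-r}/\sqrt J.$$

Given $\xi$, the $V_i$ are independent of each other and of $\hat\xi$. Splitting $S$ into its conditional mean given $(\xi,\hat\xi)$ and the remainder, we obtain

$$\|S\|_2\le\sum_i\|\hat\xi_i\|_4\|\mathbb E[V_i\mid\xi]\|_4+\Big(\sum_i\|\hat\xi_i\|_4^2\|V_i\|_4^2\Big)^{1/2}\lesssim e^{-r}\Big(\frac kJ+\sqrt{\frac kJ}\Big).$$

These bounds are summable, so we may sum (7) over $r$ and $u$:

$$G\lesssim\min\{\epsilon,\sqrt\epsilon\}\sqrt{JG}+\sqrt\delta\,\big(k+\sqrt{kJ}\big).$$

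By (5), $J\lesssim\lambda(1+b^{-2})\lesssim\lambda k/\min\{1,b^2k\}$. By the assumption on $\delta$, the last term is therefore $O(\sqrt{c_1}\,gk\sqrt{g\lambda})=O(\sqrt{c_1}\,G)$. For small $c_1$ it can be absorbed into the left side, leaving

$$G\lesssim J\min\{\epsilon,\epsilon^2\}.\tag{8}$$

Together with (5) and $\vartheta\lesssim\lambda$, this proves (3).

*Step 4: a second bound on $\vartheta$.* Since $(1+\epsilon)\min\{\epsilon,\epsilon^2\}\le2\epsilon^2$, inequality (4) follows from (8) once we show

$$J\lesssim1+(1+\epsilon)/b^2.\tag{9}$$

If $b<1/\lambda$, this follows from (5) and $\vartheta\lesssim\lambda$. So assume $b\ge1/\lambda\ge g$.

Let $\tilde f_i(y)$ be the mean of $\min\{\hat\xi_i^2,1/g\}$ when input coordinate $i$ is fixed at $y$ and the others are standard normal. Then

$$\|f_i-\tilde f_i(\xi_i)\|_2\le g\|\hat\xi_i^4\|_2\lesssim g.$$

Since $\Pr(|\xi_i|\le1)>1/2$, some $y_0\in[-1,1]$ has $\tilde f_i(y_0)\le2\mathbb E\hat\xi_i^2$. Apply group privacy between $y$ and $y_0$. The group size is at most $1+(|y|+1)/b\le(|y|+2)/g$. As $\delta\le g^3$,

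$$\tilde f_i(y)\le e^{\epsilon+\epsilon(|y|+1)/b}\big(2\mathbb E\hat\xi_i^2+(|y|+2)g\big).$$

Take Gaussian $L^2$ norms, sum over $i$, and use $gk\le4G$. This gives $\sum_i\|f_i\|_2\le Ge^{O(1+\epsilon+\epsilon^2/b^2)}$. Hence $\vartheta\lesssim1+\sqrt\epsilon+\epsilon/b$, and (5) gives (9). ∎

**Lemma A.3.** *Suppose a mechanism on $\mathbb R^k$ is $(\epsilon,\delta)$-private at radius $b$, with $\delta\le1/4$ and $\mathbb E\|\hat\xi-\xi\|^2\le\gamma k$. Then*

$$\epsilon+\log4\ge\frac k2\log\frac{\min\{1,b^2\}}{35\gamma}.$$

*Proof.* The event $\|\hat\xi-\xi\|^2\le2\gamma k$ has probability at least $1/2$. Now compute $\hat\xi$ by running the mechanism on $w=\xi+u$, where $u$ is uniform on $[-b,b]^k$. By privacy, the same event has probability at least $e^{-\epsilon}/4$.

The joint density of $(\xi,w)$ is at most $(2b)^{-k}\varphi^*(w)$, where $\varphi^*(w)$ is the maximum of the standard normal density on $w+[-b,b]^k$. We have $\int\varphi^*=(1+2b/\sqrt{2\pi})^k$. For fixed $w$ and output, the event confines $\xi$ to a ball of volume at most $(4\pi e\gamma)^{k/2}$. Therefore

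$$\frac{e^{-\epsilon}}4\le(4\pi e\gamma)^{k/2}\Big(\frac1{2b}+\frac1{\sqrt{2\pi}}\Big)^k\le\Big(\frac{35\gamma}{\min\{1,b^2\}}\Big)^{k/2}.\qquad∎$$

### A.4 Proof of Theorem 6.2

Theorems 5.1 and 6.1 give $\epsilon^*_{\rm off}\le\epsilon^*\lesssim\min\{E_G,E_S,E_C\}$. For the converse, take any $(\epsilon,\delta)$-private mechanism with MSE at most $D$. We first prove

$$\epsilon\gtrsim\min\{E_G,\ E_S,\ \sqrt m+m\}.\tag{10}$$

Let $M'$ be the mechanism of Lemma A.1(ii), so that $G\gtrsim m$. There is an absolute $c_2>0$ such that Lemma A.2 applies to $M'$ at any radius $b\ge a/5$, provided its second privacy parameter at that radius is at most $c_2\kappa^3$. By (1), this holds at $b=a/5$.

*Case 1: $m\le\lambda^2$.* Here $E_S\asymp a\sqrt m$, and (4) gives $\epsilon\gtrsim\min\{\sqrt m+m,\ a\sqrt m\}$.

*Case 2: $m>\lambda^2$ and $a\ge1/\lambda$.* Here $E_S\asymp am/\lambda$ and $\sqrt m+m\asymp m$. Inequality (3) gives $\epsilon\gtrsim\min\{m,\ am/\lambda\}$.

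*Case 3: $m>\lambda^2$ and $a<1/\lambda$.* Put $\ell=\log(1/\delta)\in(0,\infty]$ and $a'=\min\{1/\lambda,\sqrt{\ell/m}\}$. Then

$$\min\{E_G,E_S\}\lesssim a^2m+aa'm.$$

Inequality (3) gives $\epsilon\gtrsim a^2m$, which suffices if $a\ge a'$.

Otherwise let $d=\lceil a'/a\rceil\le2a'/a$. By group privacy, $M'$ is $(d\epsilon,de^{d\epsilon}\delta)$-private at radius $a'/5$. If $de^{d\epsilon}\delta\le c_2\kappa^3$, then (3) at this radius gives $d\epsilon\gtrsim a'^2m$.

If instead $de^{d\epsilon}\delta>c_2\kappa^3$, then $\delta>0$. Since $\kappa\le a\sqrt m$, we have $d\le2\sqrt\ell/\kappa$. For small $c_0$, condition (1) now gives

$$e^{d\epsilon}>\frac{c_2\kappa^4}{2\delta\sqrt\ell}\ge\frac{\delta^{-1/5}}{\sqrt\ell}\ge\delta^{-1/10}.$$

So $d\epsilon\ge\ell/10\ge a'^2m/10$. Either way, $\epsilon\gtrsim a'^2m/d\gtrsim aa'm$. This proves (10).

*The term $\Lambda$.* The second summand of $\Lambda$ vanishes unless $\sigma_u^2>D$, and in that case $n=T$. If $g\le1/2$, it follows that $\Lambda\le n\log\frac1{1-g}\le2m$. If $a\le1$, then $\Lambda=0$. In both cases (10) completes the proof.

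Suppose $g>1/2$ and $a>1$. Then (10) gives $\epsilon\gtrsim n\ge1$. Apply Lemmas A.1(i) and A.3 twice: first with $L$ large and $\tau^2=\sigma_z^2/2$, then with $L=1$ and $\tau^2=\sigma_u^2/2$. We obtain

$$\epsilon+\log4\ge\frac12\log_+\frac{\min\{\Delta^2,\sigma_z^2\}}{70D},\qquad \epsilon+\log4\ge\frac T8\log_+\frac{\min\{\Delta^2,\sigma_u^2\}}{70D}.$$

Hence $\Lambda\le10(\epsilon+\log4)+n\log70\lesssim\epsilon$, and so $\epsilon\gtrsim E_C$. ∎

### A.5 Proof of Proposition 3.1

Apply Lemma A.1(ii) to $M(z)=Hz+N$. Because $M'$ reveals $Z'$, its gain equals that of $H'\xi+N$, where $H'=HB$. This statistic is private at radius $b=a/5$ and has gain $G\gtrsim m$.

*Gaussian noise.* The columns of $H'$ lie in the range of the noise covariance. Otherwise two neighboring inputs would have mutually singular outputs. We may therefore whiten and assume $N\sim\mathcal N(0,I)$. With $F=H'^{\top}H'$,

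$$G=\mathrm{tr}\big(F(I+F)^{-1}\big)\le\mathrm{tr}F\le\max_{s\in\{\pm1\}^k}\|H's\|^2,$$

where the last step averages over uniform signs. After scaling down if needed, some pair of neighbors has shift exactly $\mu=ca\sqrt m$, for an absolute $c>0$.

Put $x=(\epsilon-\mu^2/2)/\mu$. The converse for Gaussian noise in Section 2.2 gives

$$\delta\ge(1-e^{-\mu})\Pr(\xi_1\ge x_++1).$$

This rules out $\delta=0$. Since $1-e^{-\mu}\gtrsim\kappa$, condition (1) with small $c_0$ gives $\Pr(\xi_1\ge x_++1)\le\delta^{4/5}$. Hence $x\gtrsim\sqrt{\log(1/\delta)}$, and $\epsilon=\mu^2/2+\mu x\gtrsim E_G$.

*Laplace noise.* Rescale the noise to $\mathrm{Lap}(1)$, and let $h_j$ be the rows of $H'$. Pure privacy and Khintchine's inequality give

$$\epsilon\ge b\max_{s\in\{\pm1\}^k}\sum_j|\langle h_j,s\rangle|\gtrsim a\sum_j\|h_j\|.$$

A distribution with mean $y$ has relative entropy at least $\|y\|^2/2$ from $\mathcal N(0,I_k)$. Applying this to the posterior of $\xi$ gives

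$$G/2\le I(\xi;H'\xi+N)\le\sum_j\mathbb E|\langle h_j,\xi\rangle|\le\sum_j\|h_j\|.$$

The middle inequality bounds the mutual information by the average relative entropy from the law of $N$. Therefore $\epsilon\gtrsim aG\gtrsim am$. ∎
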